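# On the accuracy of bounds for the stability radius of a multicriteria Boolean problem with Hölder norms

Claude

*Autonomous unpublished manuscript*

**Abstract.** The stability radius $\rho$ of a linear Boolean problem with $n$ variables and $m$ criteria, measured by the Hölder norms $l_p$ and $l_q$, is known to satisfy $\varphi(p)\le\rho\le n^{1/p}m^{1/q}\varphi(\infty)$. We study the accuracy of these bounds for fixed finite $p$ and $q$. If $2\le m\le 2^{\beta n}$ with a fixed $\beta<1$, then the best factor in the upper bound is $(1-n^{-\Theta(n)})\,n^{1/p}m^{1/q}$. For $m=2$ the constant in the exponent is found. The worst ratio of $\rho$ to the lower bound is determined up to a constant factor for all $2\le m\le 2^n$. For $m=\lfloor n^\alpha\rfloor$ with a fixed $\alpha>0$, this ratio is asymptotically $(\lfloor\alpha\rfloor+2)^{-1/p}n^{1/p}m^{1/q}$.

**Mathematics subject classification:** 90C09, 90C29, 90C31, 52B12, 05C65.

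**Keywords and phrases:** multicriteria Boolean problem, stability radius, Hölder norm, 0/1 polytope, anti-Hadamard matrix, regularity lemma.

## 1 Introduction

The stability radius of a multicriteria discrete problem is usually described by a lower and an upper bound (see e.g. [1–5]). For the linear Boolean problem with two arbitrary Hölder norms, such bounds were obtained by Emelichev, Kuzmin and Mychkov [1]. They may differ by the factor $n^{1/p}m^{1/q}$. As noted in [1], this factor is attained if $m=1$ [6] or $p=\infty$ [7], and the lower bound is attained if there is only one efficient solution [3]. Later papers give bounds of this type for quadratic criteria [4] and for extremal solutions [5]. To our knowledge, it has not been decided whether the factors $n^{1/p}$ and $m^{1/q}$ are needed together.

We answer this question for finite $p$ and $q$. For $m\ge2$ the factor in the upper bound can always be decreased, but for $m\le2^{\beta n}$, $\beta<1$, only by a superexponentially small fraction (Theorem 1). For $m\le 2^n$, the worst error of the lower bound has order $n^{1/p}m^{1/q}$ exactly when $m$ grows at most polynomially in $n$. Its leading constant drops each time $m$ reaches an integer power of $n$ (Theorem 3 and Section 5).

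The extremal problems come from 0/1 polytopes with many disjoint faces passing near the main diagonal of the cube. We build them from three known tools:

- the ill-conditioned matrices of Alon and Vũ [8] (see also [9] on distances between lattice polytopes);
- Behrend's sphere argument [10], combined with translations as in [11, 12];
- the second moment computation behind the leftover hash lemma [13].

The upper estimate at integer powers of $n$ adapts the regularity argument of Ruzsa and Szemerédi [11].

## 2 Problem statement and basic definitions

Let $X\subseteq\mathbf E^n=\{0,1\}^n$, $n\ge2$, and let $C$ be a real $m\times n$ matrix with rows $C_i$. A solution $x'\in X$ *dominates* $x\in X$ if $Cx'\le Cx$ and $Cx'\ne Cx$. The undominated (efficient) solutions form the Pareto set $P(C)$. By $P(x,C)$ we denote the set of efficient solutions dominating $x$. Only non-trivial problems, those with $P(C)\ne X$, are considered.

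Unless stated otherwise, $p,q\in[1,\infty)$ are fixed, and constants may depend on them. Let $1/p+1/p'=1$ and $\|C\|_{pq}=\|(\|C_1\|_p,\dots,\|C_m\|_p)\|_q$. The *stability radius* is
$$\rho=\inf\{\|C'\|_{pq}: P(C+C')\not\subseteq P(C)\}.$$
Put
$$\varphi(p)=\min_{x\in X\setminus P(C)}\ \max_{x'\in P(x,C)}\ \min_{1\le i\le m}\frac{C_i(x-x')}{\|x-x'\|_{p'}},$$
and define $\varphi(\infty)$ by the same formula with $p'=1$. By Theorem 1 of [1],
$$\varphi(p)\le\rho\le n^{1/p}m^{1/q}\varphi(\infty).\tag{1}$$
That theorem also gives $\rho\le\min_i\|C_i\|_p$, which we do not need. We study the quantities
$$U(n,m)=\sup\frac{\rho}{\varphi(\infty)},\qquad L(n,m)=\sup\frac{\rho}{\varphi(p)},$$
where the suprema are taken over all non-trivial problems with $n$ variables, $m$ criteria and $\varphi(\infty)>0$. Since $\varphi(\infty)\le\varphi(p)$, we have
$$1\le L(n,m)\le U(n,m)\le n^{1/p}m^{1/q}.$$

We write $\mathbf 1$ for the all-ones vector and $|y|$ for the *weight* (the sum of coordinates) of a vector $y\ge0$. For every $s\in(1,\infty)$ there is a constant $K\ge s$ such that
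$$(1+z)^s\le1+sz+Kz^2,\qquad -1\le z\le1.\tag{2}$$

Replacing a variable $x_j$ by $1-x_j$ and changing the sign of the $j$-th column of all matrices affects neither $\rho$ nor $\varphi$. Hence any chosen inefficient solution may be assumed to be $\mathbf 0$. In this situation we write
$$A=-C,\qquad Y=P(\mathbf 0,C).$$
The first lemma extracts the argument used for the upper bound in [1].

**Lemma 1.** *Let $V$ be a non-negative $m\times n$ matrix such that for every $x\in Y$ there is an index $i$ with $V_ix\ge A_ix$. Then $\rho\le\|V\|_{pq}$.*

*Proof.* Obtain $C'$ by adding $\varepsilon>0$ to all entries of $V$. Every $x\in P(C)$ is non-zero and satisfies $(C_i+V_i)x\ge0$ for some $i$. For $x\in Y$ this is the hypothesis. For $x\notin Y$ it holds because $x$ does not dominate $\mathbf 0$. Hence no $x\in P(C)$ satisfies $(C+C')x\le0$. Some element of $P(C+C')$ does satisfy this inequality, as $X$ is finite and contains $\mathbf 0$. So $\rho\le\|C'\|_{pq}$, and we let $\varepsilon\to0$. $\square$

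Non-empty sets $Y_1,\dots,Y_m\subseteq\mathbf E^n\setminus\{\mathbf 0\}$, $m\ge2$, will be called a *face system* if there are rows $w_1,\dots,w_m\in\mathbf R^n$ such that:

- the functions $|x|,w_1x,\dots,w_mx$ are constant on each $Y_j$;
- $w_ix=0$ on $Y_i$, and $w_ix\ge1$ on $Y_j$ for $j\ne i$.

**Lemma 2.** *Let $Y_1,\dots,Y_m$ be a face system, let $k$ be the largest weight of its vectors, and let $y_i\in\operatorname{conv}Y_i$. There is a problem with $n$ variables and $m$ criteria for which $\varphi(\infty)=1$, $\varphi(p)=k^{1/p}$ and*
$$\rho\ge m^{1/q}\min_i\frac{|y_i|}{\|y_i\|_{p'}}.\tag{3}$$
*There is also a problem with $n+3$ variables and $m$ criteria for which $\varphi(\infty)=1$ and (3) holds with $(y_i,\frac12,\frac12,\frac12)$ in place of $y_i$.*

*Proof.* Take $X=\{\mathbf 0\}\cup Y_1\cup\dots\cup Y_m$ and $A_i=\mathbf 1+Mw_i$, where $M>(n+3)^2m$. Then
$$A_ix=|x|,\qquad A_jx\ge M\qquad(x\in Y_i,\ j\ne i).\tag{4}$$
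All non-zero solutions dominate $\mathbf 0$. Solutions from different sets $Y_i$ are incomparable by (4), and solutions from the same set have equal criteria values. Thus $P(C)=X\setminus\{\mathbf 0\}$, and (4) gives the stated values of $\varphi$.

Suppose that $\mathbf 0\in P(C+C')$. The right side of (3) is at most $nm$, so we may assume $\|C'\|_{pq}<nm$. Then $(C_j+C'_j)x<0$ for $x\in Y_i$ and $j\ne i$. Since $x$ no longer dominates $\mathbf 0$, we get $C'_ix>|x|$. Hence $C'_iy_i>|y_i|$, and Hölder's inequality gives $\|C'_i\|_p\ge|y_i|/\|y_i\|_{p'}$ for all $i$. This proves (3).

For the second claim, introduce variables $z=(z_1,z_2,z_3)$. Replace $Y_1$ by $Y_1\times\{100,011\}$, and replace $Y_i$ by $Y_i\times\{010,101\}$ for $i\ge2$. Take the forms $|x|+|z|+Mw_ix$, add $z_2-z_3$ to the first and $z_1-z_3$ to the second, and use the results as the rows of $A$. Property (4) persists. Within each new set the criteria depend only on $z$, and changing $z$ moves the first two criteria in opposite directions. So all non-zero solutions are again efficient, and the same argument applies. $\square$

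If all vectors of a face system have weight $k$, then $\|y_i\|_{p'}\le k^{1/p'}\|y_i\|_\infty^{1/p}$, and Lemma 2 yields
$$L(n,m)\ge m^{1/q}\big(\max_i\|y_i\|_\infty\big)^{-1/p}.\tag{5}$$

**Lemma 3.** *Let $D\subseteq\{0,\dots,Q-1\}^r$, and let $Y_d\subseteq\mathbf E^n$, $d\in D$, be non-empty sets of vectors of a common weight $k\ge1$. Suppose that an affine map $\pi:\mathbf R^n\to\mathbf R^r$ takes the value $d$ on $Y_d$ for every $d\in D$. Then any $m\ge2$ points of $D$ that are vertices of their convex hull index a face system. Such points exist if $m\le|D|/(rQ^2)$.*

*Proof.* Take an affine function that vanishes at the $i$-th point and is at least 1 at the others. Compose it with $\pi$ and multiply the constant term by $|x|/k$. This gives $w_i$. The function $\|d\|_2^2$ takes at most $rQ^2$ values on $D$, so some sphere contains at least $|D|/(rQ^2)$ points of $D$. $\square$

## 3 Estimates of the best factor in the upper bound

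Alon and Vũ [8] proved that the largest absolute value $\chi(b)$ of an entry of the inverse of an invertible $b\times b$ matrix with entries 0 and 1 equals $b^{(1/2+o(1))b}$. We use this in the following form.

**Lemma 4.** *For all large $b$ there are a set $S\subseteq\{-1,1\}^b$ and a row $g\in\mathbf R^b$ such that $gs=1$ and $\big|\sum_js_j\big|\le b^{2/3}$ for all $s\in S$, and $\operatorname{conv}S$ contains a point of $l_\infty$-norm at most $\varepsilon_b=b^{-(1/2+o(1))b}$.*

*Proof.* Let $H$ be an extremal matrix of order $b-1$, and let $\lambda$ be a row of $H^{-1}$ containing an entry of absolute value $\chi(b-1)$. The vectors $s^0=(1,-\mathbf 1)$ and $s^i=(1,2H_i-\mathbf 1)$, $1\le i<b$, are linearly independent. The vector
$$\sum_i\lambda_i(s^i-s^0)=(0,2\lambda H)$$
has $l_\infty$-norm 2. After changing the signs of some of $s^0,\dots,s^{b-1}$ and normalizing, we obtain a convex combination of norm at most $2/\chi(b-1)$.

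Now multiply the $b$ coordinates by independent random signs, the same for all vectors. By Hoeffding's inequality, the condition on the sums fails with probability at most $2b\exp(-b^{1/3}/2)<1$. Fix signs for which it holds. The row $g$ exists by linear independence. $\square$

Put $\nu=1$ if $p=1$, and $\nu=2$ if $p>1$. Define $\delta(n,m)$ by
$$U(n,m)=\big(1-\delta(n,m)\big)\,n^{1/p}m^{1/q}.$$

**Theorem 1.** *Let $p,q\in[1,\infty)$.*

(a) *There is $c>0$ such that $\delta(n,m)\ge c\,n^{-\nu n/2-2}$ for all $n,m\ge2$.*

(b) *For every $\beta\in(0,1)$ there is $c_\beta>0$ such that $\delta(n,m)\le n^{-c_\beta n}$ for all large $n$ and all $2\le m\le2^{\beta n}$.*

(c) *As $n\to\infty$, we have $\delta(n,2)=n^{-(\nu/2+o(1))n}$. If $m\ge2$ and $\log m=o(n)$, then $\delta(n,m)\le n^{-(\nu/4-o(1))n}$.*

*Proof.* We begin with (a). Assume that $\varphi(\infty)=1$ and that the outer minimum in its definition is attained at $\mathbf 0$. Every $x\in Y$ then has an index $i$ with $A_ix\le|x|$. Let $Y_i$ consist of those $x$ for which $i$ is the least such index. If $i<j$, the linear form $A_i-\mathbf 1$ is non-positive on $Y_i$ and positive on $Y_j$. Therefore at most one of the convex cones generated by $Y_1,\dots,Y_m$ contains $\mathbf 1$. For such an index, if there is one, put $V_i=\mathbf 1$.

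For any other index $i$, Farkas' lemma shows that the system
$$ax\ge0\quad(x\in Y_i),\qquad\sum_ja_j=-1$$
is solvable. A minimal face of its solution set is an affine space obtained by turning some constraints into equations. Choose a maximal non-singular square submatrix of these equations and set the remaining unknowns to zero. By Cramer's rule, each non-zero $a_j$ is then a determinant of order at most $n$ with entries $0,\pm1$, divided by a non-zero integer. By Hadamard's inequality, this solution satisfies $\|a\|_\infty\le\Delta=n^{n/2}$.

Put $V_i=\mathbf 1+ta$, where $0<t\le1/\Delta$. Then $V_i\ge0$, and $V_ix\ge|x|\ge A_ix$ on $Y_i$. If $p=1$, the choice $t=1/\Delta$ gives $\|V_i\|_1=n-1/\Delta$. If $p>1$, inequality (2) and the choice $t=p/(2Kn\Delta^2)$ give
$$\|V_i\|_p^p\le n-pt+Kn\Delta^2t^2=n-\frac{p^2}{4Kn\Delta^2}.$$
In both cases at least $m-1\ge m/2$ rows have norm at most $(1-c'n^{-2}\Delta^{-\nu})n^{1/p}$ with a constant $c'>0$. No row has norm greater than $n^{1/p}$. Lemma 1 now gives (a).

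Next we describe the construction used for (b) and (c). Let $n$ be even and
$$n=(r+1)\ell+rb+t,\qquad Q=2^\ell,\qquad rb^{2/3}\le t/2.$$
We identify $x\in\mathbf E^n$ with $z=2x-\mathbf 1$. Let $\langle a\rangle\in\{-1,1\}^\ell$ be the binary expansion of $a\bmod Q$, with 0 written as $-1$. Take $S$ and $g$ from Lemma 4. For $d\in\{0,\dots,Q-1\}^r$, let $Y_d$ consist of all vectors
$$z=\big(\langle a\rangle,\langle a+d_1\rangle,\dots,\langle a+d_r\rangle,\sigma_1,\dots,\sigma_r,u\big)$$
with zero sum of coordinates. Here $0\le a<Q$ and $u\in\{-1,1\}^t$, while $\sigma_j\in S$ if $a+d_j\ge Q$ and $\sigma_j\in-S$ otherwise.

The corresponding Boolean vectors have weight $n/2$. The block $\sigma_j$ records the carry in the sum $a+d_j$, so that
$$d_j=\big((a+d_j)\bmod Q\big)-a+Q\,\frac{1+g\sigma_j}{2}.$$
The right side is an affine function of $z$, as Lemma 3 requires.

Call $d$ *admissible* if for every $a$ the sum of the first $(r+1)\ell$ coordinates is at most $t/2$ in absolute value. For admissible $d$, every choice of $a,\sigma_1,\dots,\sigma_r$ can be completed by some $u$. Indeed, the sum to be cancelled is at most $t$ in absolute value and has the parity of $t$.

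For admissible $d$, choose a random $z\in Y_d$ as follows. Take $a$ uniformly. Independently take $s\in S$ from a distribution whose mean has $l_\infty$-norm at most $\varepsilon_b$, and put $\sigma_j=\pm s$ with the prescribed signs. Take $u$ uniformly among the completions.

Let $e$ be the mean of $z$. Its first $(r+1)\ell$ coordinates vanish, and the next $rb$ are at most $\varepsilon_b$ in absolute value. The last $t$ are equal to each other, and the total sum is zero. Hence $\|e\|_\infty\le n\varepsilon_b$. The point $y=(\mathbf 1+e)/2\in\operatorname{conv}Y_d$ satisfies $|y|=n/2$ and
$$\|y\|_{p'}\le\tfrac12n^{1/p'}\big(1+K(n\varepsilon_b)^\nu\big).$$
This is clear for $p=1$. For $p>1$ it follows from (2) with $s=p'$, because $\sum_je_j=0$. The same computation applies in dimension $n+3$ after three zeros are appended to $e$. By Lemmas 2 and 3, if there are $m$ admissible points in convex position, then
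$$\max\{\delta(n,m),\ \delta(n+3,m)\}\le K(n\varepsilon_b)^\nu.\tag{6}$$
Thus it is enough to choose the parameters for even $n$.

To prove (b), fix $\eta>0$ with $1-3\eta>\beta$. Then fix an integer $r\ge64/\eta^2$ with $(1-2\eta)(r-2)/(r+1)>1-3\eta$. Put
$$\ell=\Big\lfloor\frac{(1-2\eta)n}{r+1}\Big\rfloor,\qquad b=\Big\lfloor\frac{\eta n}{r}\Big\rfloor,$$
so that $t\ge\eta n$. For fixed $a$ and uniformly random $d$, the coordinates of $\langle a+d_1\rangle,\dots,\langle a+d_r\rangle$ are independent random signs. Their sum exceeds $\eta n/4$ in absolute value with probability at most $2\exp(-\eta^2n/32)$. Also $\ell\le\eta n/4$, and there are at most $\exp(\eta^2n/64)$ values of $a$. Hence at least half of all $d$ are admissible when $n$ is large. Lemma 3 supplies at least $Q^{r-2}/(2r)\ge2^{\beta(n+3)}$ of them in convex position. Since $\varepsilon_b=n^{-(\eta/(2r)+o(1))n}$, inequality (6) gives (b).

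For (c) with $m=2$, take $r=\ell=1$ and $d\in\{0,1\}$. For general $m$ with $\log m=o(n)$, take $r=2$, $\ell=\lceil2\log_2m\rceil$ and the points $d=(i,i^2)$, $0\le i<m$. In both cases put
$$b=\Big\lfloor\frac{n-3(r+1)\ell-4n^{2/3}}{r}\Big\rfloor=(1-o(1))\frac nr.$$
Then $t\ge2(r+1)\ell+4n^{2/3}$, so every $d$ is admissible. Inequality (6) gives $\delta(n,m)\le n^{-(\nu/(2r)-o(1))n}$. Together with (a), this proves (c). $\square$

## 4 Estimates of the error of the lower bound

Put $\theta=\min\{1,p/q\}$ and $B_k=\sum_{1\le j<k}\binom nj$. Suppose that the rows of a matrix $V$ satisfy $\|V_i\|_p^p\le n(a+b\tau_i)$, where $a,b\ge0$, $0\le\tau_i\le1$ and $\sum_i\tau_i\le\tau m$. Then
$$\|V\|_{pq}\le(a+b\tau^\theta)^{1/p}\,n^{1/p}m^{1/q}.\tag{7}$$
For $q\le p$ this is Jensen's inequality. For $q>p$ it follows from Minkowski's inequality in $l_{q/p}$ and from $\tau_i^{q/p}\le\tau_i$.

In the upper estimates below we assume that $\varphi(p)=1$ and that the outer minimum in its definition is attained at $\mathbf 0$. We say that row $i$ *serves* $x\in Y$ if $A_ix\le|x|^{1/p'}$. Every $x\in Y$ is served by some row.

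**Theorem 2.** *For $p,q\in[1,\infty)$ and all integers $n\ge2$, $m\ge1$, $k\ge1$,*
$$L(n,m)\le\Big(\frac1k+\Big(\frac{B_k}{nm}\Big)^{\theta}\Big)^{1/p}n^{1/p}m^{1/q}.$$

*Proof.* Partition $Y$ into sets $Y_i$ so that row $i$ serves all of $Y_i$. Put
$$V_{ij}=\max\{|x|^{-1/p}:x\in Y_i,\ x_j=1\},$$
the maximum of the empty set being zero. Then $V_ix\ge|x|^{1/p'}\ge A_ix$ on $Y_i$. Let $t_i$ be the number of vectors of weight less than $k$ in $Y_i$. We have $V_{ij}\le1$ and
$$V_{ij}^p\le\frac1k+\sum_{x\in Y_i,\ |x|<k}\frac{x_j}{|x|}.$$
Therefore $\|V_i\|_p^p\le n(1/k+\min\{1,t_i/n\})$. Since $\sum_it_i\le B_k$, the claim follows from (7) and Lemma 1. $\square$

Let $h(z)=-z\log_2z-(1-z)\log_2(1-z)$. For $2\le m\le2^n$, define $\kappa=\kappa(n,m)\in(0,n/2]$ by
$$n\,h(\kappa/n)=\log_2m.$$

We need the weak hypergraph regularity lemma [14, 15]. In an $s$-uniform hypergraph, the *density* of $s$ disjoint vertex sets is the number of edges with one vertex in each set, divided by the product of their sizes. These sets form an *$\varepsilon$-regular tuple* if the density changes by at most $\varepsilon$ whenever each set is replaced by a subset containing at least an $\varepsilon$-fraction of it.

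The lemma states that for all $s\ge2$ and $\varepsilon>0$ there is $T$ with the following property. If $n$ is large, every $s$-uniform hypergraph on $n$ vertices has a vertex partition $W_0,W_1,\dots,W_t$ such that $1/\varepsilon\le t\le T$, $|W_0|\le\varepsilon n$, $|W_1|=\dots=|W_t|$, and all but at most $\varepsilon t^s$ of the $s$-tuples of distinct classes among $W_1,\dots,W_t$ are $\varepsilon$-regular.

**Theorem 3.** *Let $p,q\in[1,\infty)$, $n\to\infty$ and $m=m(n)\to\infty$.*

(a) *If $cn^{k-2}\le m\le n^{k-1-c}$ for a fixed integer $k\ge2$ and a fixed $c>0$, then*
$$L(n,m)\sim(n/k)^{1/p}m^{1/q}.$$

(b) *If $\log m/\log n\to\infty$ and $m\le2^{\beta n}$ for a fixed $\beta\in(0,1)$, then*
$$L(n,m)\sim(n/\kappa)^{1/p}m^{1/q}.$$

*Proof.* We first prove the lower estimate in (a). Fix an integer $r>2/c$, and put $Q=\lfloor(n/k)^{1/r}\rfloor$ and $R=\lfloor Q/\log n\rfloor$. Name $kQ^r$ of the variables $x_{j,a}$, where $0\le j<k$ and $a\in\{1,\dots,Q\}^r$. The other variables are always zero.

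Let $d=(d_1,\dots,d_{k-1})$, where $d_j\in\{0,\dots,R-1\}^r$. For every $a\in\{1,\dots,Q-R\}^r$, include in $Y_d$ the vector with ones exactly at
$$(0,a),\ (1,a+d_1),\ \dots,\ (k-1,a+d_{k-1}).$$
On $Y_d$ we have $d_j=\sum_a(x_{j,a}-x_{0,a})\,a$. By Lemma 3, these sets contain a face system of any size from 2 up to
$$\frac{R^{r(k-1)-2}}{r(k-1)}=n^{k-1-2/r-o(1)}\ge n^{k-1-c}.$$
The vectors of $Y_d$ have disjoint supports, so their mean has $l_\infty$-norm $(Q-R)^{-r}\sim k/n$. By (5),
$$L(n,m)\ge(1-o(1))(n/k)^{1/p}m^{1/q}\qquad\text{for all }2\le m\le n^{k-1-c}.\tag{8}$$

Now we prove the upper estimate in (a). For $k=2$ it follows from Theorem 2, since $B_2=n$. Let $k\ge3$ and $s=k-1$, so that $n^s\le nm/c$. Regard the vectors of weight $s$ in $Y$ as the edges of a hypergraph. Fix $\varepsilon\in(0,1/2)$, take $T$ from the regularity lemma, and put $\zeta=\varepsilon\,(\varepsilon/(2T))^s$.

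As long as some row serves at least $\zeta n^s$ remaining edges, mark this row and delete these edges. At most $1/\zeta$ rows are marked. Every row serves fewer than $\zeta n^s$ edges of the remaining hypergraph $\mathcal H$.

Apply the regularity lemma to $\mathcal H$. Call an edge *good* if it has one vertex in each class of an $\varepsilon$-regular tuple of density at least $2\varepsilon$. Any other edge meets $W_0$, meets some other class twice, lies in an irregular tuple, or lies in a tuple of density less than $2\varepsilon$. There are at most $(\varepsilon+\varepsilon+\varepsilon+2\varepsilon)n^s=5\varepsilon n^s$ such edges.

For a row $i$ and a vertex $v\in W_l$, $l\ge1$, put
$$W(i,v)=\{v'\in W_l:A_{iv'}\le A_{iv}\}.$$
Let $E_i$ be the set of those vertices $v$ for which $W(i,v)$ contains less than an $\varepsilon$-fraction of its class. Considering a vertex of $E_i\cap W_l$ with the largest $A_{iv}$, we see that $|E_i\cap W_l|<\varepsilon|W_l|$. Hence $|E_i|\le\varepsilon n$.

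Every good edge $\{v_1,\dots,v_s\}$ served by row $i$ meets $E_i$. Otherwise the sets $W(i,v_1),\dots,W(i,v_s)$ would have sizes at least $\varepsilon n/(2T)$ and, by regularity, density at least $\varepsilon$. At least $\zeta n^s$ edges of $\mathcal H$ would then have one vertex in each of them. Row $i$ would serve all these edges, which is impossible.

We now enlarge the sets $E_i$. For a marked row, let $E_i$ contain all $n$ coordinates. For every edge of $\mathcal H$ that is not good, and for every $x\in Y$ of weight less than $s$, choose a row $i$ serving it and add one element of its support to $E_i$. After this, every $x\in Y$ of weight at most $s$ meets $E_i$ for some row $i$ serving it, and
$$\sum_i|E_i|\le\frac n\zeta+\varepsilon nm+5\varepsilon n^s+B_s\le\Big(\varepsilon+\frac{5\varepsilon}c+o(1)\Big)nm.$$

Put $V_{ij}=s$ for $j\in E_i$, and $V_{ij}=k^{-1/p}$ otherwise. The inequality $V_ix\ge|x|^{1/p'}$ holds if $|x|\ge k$. It also holds if $|x|\le s$ and $x$ meets $E_i$. So Lemma 1 applies. Since $\|V_i\|_p^p\le n/k+s^p|E_i|$, inequality (7) gives
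$$\limsup\frac{L(n,m)}{n^{1/p}m^{1/q}}\le\Big(\frac1k+s^p\Big(\varepsilon+\frac{5\varepsilon}c\Big)^\theta\Big)^{1/p}.$$
Letting $\varepsilon\to0$ completes the proof of (a).

We turn to (b). Define $\gamma\in(0,1/2)$ by $h(\gamma)=\beta$. The hypotheses give $\kappa\to\infty$ and $\kappa/n\le\gamma$. Fix $\eta\in(0,1)$ with $(1+\eta)\gamma<1/2$.

For the upper estimate take $k=\lfloor(1-\eta)\kappa\rfloor$. The entropy bound on binomial sums and the concavity of $h$ yield
$$B_k\le2^{nh(k/n)}\le m\,2^{-\eta h'(\gamma)\kappa}.$$
Thus $(B_k/(nm))^\theta=o(1/k)$. We apply Theorem 2 and then let $\eta\to0$.

For the lower estimate take $k=\lceil(1+\eta)\kappa\rceil$. The ratio $h((1+\eta)z)/h(z)$ is continuous and greater than 1 on $(0,\gamma]$, and it tends to $1+\eta$ as $z\to0$. So it is at least $1+2\xi$ for some $\xi>0$. Fix an integer $r$ with $(1+\xi)(1-2/r)>1$, and put
$$\ell=\lceil\log_2k\rceil,\qquad s=\lceil n/\kappa\rceil,\qquad n'=n-2r\ell s=(1-o(1))n.$$
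Let $\Sigma$ be the set of vectors of weight $k$ in $\mathbf E^{n'}$. For large $n$ its size $N$ satisfies
$$N\ge\frac{2^{n'h(k/n')}}{n+1}\ge m^{1+\xi}.$$
Put $Q=\lfloor(N/n^4)^{1/r}\rfloor=N^{1/r-o(1)}$ and $\mu=N/Q^r\ge n^4$.

Let $G$ be an $r\times n'$ matrix with independent uniform entries from $\{0,\dots,Q-1\}$. For $x\in\Sigma$ write
$$Gx=d(x)+Q\,v(x),\qquad d(x)\in\{0,\dots,Q-1\}^r,\quad v(x)\in\{0,\dots,k-1\}^r,$$
and put $\Sigma_d=\{x\in\Sigma:d(x)=d\}$. The difference of two distinct vectors $x,x'$ has a coordinate $\pm1$, so $d(x)=d(x')$ with probability $Q^{-r}$. Consequently, for every $f:\Sigma\to\{0,1\}$, the sum
$$\sum_d\Big(\sum_{x\in\Sigma_d}f(x)-Q^{-r}\sum_{x\in\Sigma}f(x)\Big)^2$$
has expectation $(1-Q^{-r})\sum_xf(x)\le N$.

Add these sums for the $n'+1\le n$ functions $1,x_1,\dots,x_{n'}$, and fix $G$ for which the total is at most $nN$. Then there is a set $D$ of at least $Q^r/2$ points $d$ for which each of the squares is at most $2n\mu$. For $d\in D$, the set $\Sigma_d$ has at least $\mu-\sqrt{2n\mu}$ elements, and for each $j$ at most $\mu k/n'+\sqrt{2n\mu}$ of them have $x_j=1$. As $\mu\ge n^4$, the mean of $\Sigma_d$ has $l_\infty$-norm at most $(1+o(1))k/n$.

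The other $2r\ell s$ variables record $v(x)$. To each of its $r\ell$ binary digits assign two groups of $s$ variables, one group for each value of the digit. Let $Y_d$ consist of all extensions of the vectors $x\in\Sigma_d$ that have, for each digit, a single one in the group corresponding to its value and no ones in the other group.

All these vectors have weight $k+r\ell$, and $d=Gx-Qv(x)$ is a linear function of the extended vector. In the mean of $Y_d$, the old coordinates are the same as before and the new ones are at most $1/s\le\kappa/n$. Finally,
$$|D|/(rQ^2)\ge N^{1-2/r-o(1)}\ge m.$$
Lemma 3 and inequality (5) give $L(n,m)\ge(1-o(1))(n/k)^{1/p}m^{1/q}$. Letting $\eta\to0$ completes the proof. $\square$

## 5 Corollaries

Theorem 1 has the following consequence.

**Corollary 1.** *Let $p,q<\infty$ and $m\ge2$. No problem with $\varphi(\infty)>0$ attains the upper bound in (1). If $m\le2^{\beta n}$ with a fixed $\beta<1$, then*
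$$U(n,m)=\big(1-n^{-\Theta(n)}\big)\,n^{1/p}m^{1/q}.$$

The assumptions on $p$, $q$ and $m$ in the first claim are all needed. Equality in the upper bound is known to occur for $m=1$ [6] and for $p=\infty$ [7]. For $q=\infty$, let $X$ consist of $\mathbf 0$ and the $n$ unit vectors, and take $C_1=-\mathbf 1$ and $C_i=-M\mathbf 1$, $i\ge2$, with large $M$. The argument of Lemma 2, together with (1), gives $\varphi(\infty)=1$ and $\rho=n^{1/p}$.

The next statement consists of two special cases of Theorem 3.

**Corollary 2.** *Let $p,q<\infty$ and $n\to\infty$. If $m=\lfloor n^\alpha\rfloor$ with a fixed $\alpha>0$, then*
$$L(n,m)\sim\frac{n^{1/p}m^{1/q}}{(\lfloor\alpha\rfloor+2)^{1/p}}.$$
*If $m=\lfloor2^{h(\gamma)n}\rfloor$ with a fixed $\gamma\in(0,1/2)$, then $L(n,m)\sim\gamma^{-1/p}m^{1/q}$.*

**Corollary 3.** *Let $p,q<\infty$. For all $n\ge2$ and $2\le m\le2^n$,*
$$L(n,m)=\Theta\Big(\Big(\frac n{1+\kappa(n,m)}\Big)^{1/p}m^{1/q}\Big),$$
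*with constants depending only on $p$ and $q$. In particular, in this range $L(n,m)$ has order $n^{1/p}m^{1/q}$ if and only if $m=n^{O(1)}$.*

*Proof.* It suffices to check the estimate along sequences with $n\to\infty$. Passing to a subsequence, we may assume that one of three cases occurs.

If $m=n^{O(1)}$, which is equivalent to $\kappa=O(1)$, we use (1) and (8). If $\log m/\log n\to\infty$ and $m\le2^{n/2}$, we use Theorem 3(b).

Let $m>2^{n/2}$, so that $\kappa=\Theta(n)$. For $k=\lfloor n/10\rfloor$ we have $B_k\le2^{0.47n}$, and Theorem 2 gives $L(n,m)=O(m^{1/q})$. Conversely, choose $m_0=\min\{m,2^{n-2}\}\ge m/4$ Boolean vectors with $x_1=1$ and $|x|\ge n/2$. As singletons they form a face system. Indeed, the Hamming distance from the $i$-th vector is an affine function on $\mathbf E^n$, and multiplying its constant term by $x_1$ gives $w_i$. Take the problem of Lemma 2 and append $m-m_0$ rows $-M\mathbf 1$ to $C$. These rows affect no step of its proof. Hence $L(n,m)\ge2^{-1/p}m_0^{1/q}$. $\square$

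Two questions remain open. For $m\ge3$, Theorem 1 does not determine the constant in the exponent of $\delta(n,m)$. Outside the ranges of Theorem 3, that is, for bounded $m\ge2$, for $m$ just below an integer power of $n$, and for $m=2^{n-o(n)}\le 2^n$, we have found the order of $L(n,m)$ but not its leading constant.

## References

[1] Emelichev V. A., Kuzmin K. G., Mychkov V. I. *Estimates of stability radius of multicriteria Boolean problem with Hölder metrics in parameter spaces.* Bul. Acad. Ştiinţe Repub. Mold. Mat., 2015, No. 2(78), 74–81.

[2] Emelichev V., Podkopaev D. *Quantitative stability analysis for vector problems of 0-1 programming.* Discrete Optimization, 2010, **7**, No. 1-2, 48–63.

[3] Emelichev V. A., Kuzmin K. G. *Stability radius of a vector integer linear programming problem: case of a regular norm in the space of criteria.* Cybernetics and Systems Analysis, 2010, **46**, No. 1, 72–79.

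[4] Emelichev V. A., Nikulin Yu. V. *Aspects of stability for multicriteria quadratic problems of Boolean programming.* Bul. Acad. Ştiinţe Repub. Mold. Mat., 2018, No. 2, 30–40.

[5] Bukhtoyarov S. E., Emelichev V. A. *Stability aspects of multicriteria integer linear programming problems.* Journal of Applied and Industrial Mathematics, 2019, **13**, No. 1, 22–29.

[6] Emelichev V. A., Korotkov V. V. *Stability analysis of multicriteria Boolean problem in case of Hölder metric in the solutions space.* Vestnik BGU, Ser. 1, 2013, No. 3, 100–103 (in Russian; cited after [1]).

[7] Emelichev V. A., Ustilko E. V. *Postoptimal analysis of multicriteria investment problem with the extreme optimism criteria.* Prikladnaya Diskretnaya Matematika, 2013, No. 3, 117–123 (in Russian; cited after [1]).

[8] Alon N., Vũ V. H. *Anti-Hadamard matrices, coin weighing, threshold gates, and indecomposable hypergraphs.* Journal of Combinatorial Theory, Ser. A, 1997, **79**, 133–160.

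[9] Deza A., Onn S., Pokutta S., Pournin L. *Kissing polytopes.* SIAM Journal on Discrete Mathematics, 2024, **38**, No. 4, 2643–2664.

[10] Behrend F. A. *On sets of integers which contain no three terms in arithmetical progression.* Proc. Nat. Acad. Sci. USA, 1946, **32**, 331–332.

[11] Ruzsa I. Z., Szemerédi E. *Triple systems with no six points carrying three triangles.* Colloq. Math. Soc. János Bolyai, 1978, **18**, 939–945.

[12] Coppersmith D., Elkin M. *Sparse sourcewise and pairwise distance preservers.* SIAM Journal on Discrete Mathematics, 2006, **20**, No. 2, 463–501.

[13] Impagliazzo R., Levin L. A., Luby M. *Pseudo-random generation from one-way functions.* Proc. 21st ACM Symposium on Theory of Computing, 1989, 12–24.

[14] Chung F. R. K. *Regularity lemmas for hypergraphs and quasi-randomness.* Random Structures and Algorithms, 1991, **2**, 241–252.

[15] Kohayakawa Y., Nagle B., Rödl V., Schacht M. *Weak hypergraph regularity and linear hypergraphs.* Journal of Combinatorial Theory, Ser. B, 2010, **100**, 151–160.
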